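\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\IV}{\mathrm{IV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\e}{\epsilon}

\begin{document}

\title{Power variations and testing for co-jumps when only the size of the noise is known}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an It\^o semimartingale with jump activity $r\in(0,2)$, observed at frequency $n$ with small noise of which only a moment bound is known: its $p$th empirical moment is at most $\e_n^p$. The noise may depend on itself and on the price in any way. First, we find the minimax rates for the power variations of the jumps and for integrated volatility, apart from logarithmic gaps at two critical exponents. For integrated volatility the rate is $n^{-1/2}+\e_n^{1/2}+a_n^{2-r}$, where $a_n=(\log n/n)^{1/2}\vee(\e_n^p\log(1/\e_n))^{1/(p+2-r)}$. It is attained by measuring jumps of different sizes over windows of different lengths. In dimension one, when the jumps hidden by the noise dominate the error, we also find the exact minimax constant. Second, we determine the order of the smallest co-jump that can be detected, and give a test that detects it.
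\end{abstract}

\section{Introduction}

Separating the jumps of asset prices from their diffusive movements is a central task in the analysis of high-frequency data, and market microstructure noise is its main obstacle. The observed log-prices are
\begin{align}\label{model}
Y_i=X_{i/n}+u_i,\qquad i=0,\dots,n,
\end{align}
where $X$ is a $d$-dimensional It\^o semimartingale. In the \emph{small noise} approach, which goes back to Gloter and Jacod (2001), the size $\e_n$ of $u_i$ tends to zero. Kurisu (2016) studies power variations and co-jumps for $\e_n\asymp n^{-1/2-q}$. He shows that the central limit theorem for bipower variation is unaffected if $q>1/2$. For $q=0$ he corrects the co-jump test of Jacod and Todorov (2009) and gives a consistent estimator of integrated volatility. His noise is i.i.d.\ Gaussian and independent of $X$.

Hansen and Lunde (2006) find that the noise is small, but also that it is serially dependent and correlated with the efficient price. Independence is especially doubtful near a jump, because the observed price may reach its new level gradually (Barndorff-Nielsen et al., 2009; Andersen et al., 2023). Such noise has a small variance, but it is large just when the jump has to be measured. We therefore keep the assumption that the noise is small and drop all the others. We assume only that
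\begin{align}\label{budget}
\frac1n\sum_{i=0}^n|u_i|^p\le\e_n^p
\end{align}
for some $p\ge2$.

Our first aim is to find how accurately jumps and volatility can be separated under (\ref{budget}). Without noise, Jacod and Rei\ss{} (2014) prove the lower bound $n^{-1/2}\vee(n\log n)^{-(2-r)/2}$ for integrated volatility and attain it for L\'evy processes. Jacod and Todorov (2014) obtain faster rates when the small jumps are stable-like. Bull (2014) and Koike (2016) treat jumps together with conditionally centred noise. Jacod, Li and Zheng (2019) and Da and Xiu (2021) allow serially dependent noise. All these treatments of noise rely on its averaging out, which (\ref{budget}) does not guarantee. Condition (\ref{budget}) is closer to the Wasserstein perturbations of i.i.d.\ samples studied by Zhu, Jiao and Steinhardt (2022).

We show that the answer is governed by the length
\begin{align}\label{an}
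a_n=\Big(\frac{\log n}{n}\Big)^{1/2}\vee\Big(\e_n^p\log\frac1{\e_n}\Big)^{1/(p+2-r)} .
\end{align}
A whole population of jumps of this order of size can be made indistinguishable from volatility. Larger jumps can be accounted for, and this gives the minimax rates (Theorems \ref{T1} and \ref{T2}). For $p=2$ and $q=0$, the rate for integrated volatility is $n^{-1/4}$ if $r<4/3$ and $(\log n/n)^{(2-r)/(4-r)}$ if $r>4/3$. In the second regime, and in its analogues for other powers and other $p$, we find the exact constant (Theorem \ref{T4}). The least favourable noise turns jumps into gradual jumps.

Our second aim is to find which co-jumps can be detected. Jacod and Todorov (2009), Bibinger and Winkelmann (2015) and Kurisu (2016) give tests for a fixed process, without noise or under a stochastic model of the noise. Theorem \ref{T3} gives the minimax detection rate under (\ref{budget}). For $r\le1$ the obstacle is the Brownian part. For $r>1$ it is the chance proximity of idiosyncratic jumps.

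Our estimator combines the truncation of Mancini (2009) with the subsampling of Zhang, Mykland and A\"it-Sahalia (2005). Like Kurisu (2016), we estimate integrated volatility by subtracting an estimate of the jump variation from a low-frequency estimate of quadratic variation. The new element is that the window depends on the size of the jump. The lower bounds use a martingale built from the process of F\"ollmer (1985), as in Eldan, Mikulincer and Zhai (2020), and the transportation inequality of Talagrand (1996). The estimator that attains the exact constant follows the principle of optimal recovery; see Donoho (1994).

Section 2 states the assumptions. Section 3 treats power variations and integrated volatility, Section 4 co-jumps, and Section 5 the exact constants. Section 6 specializes the results to a variance bound, and Section 7 concludes. The proofs are in Appendix A.

\section{Setting}

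Fix $r\in(0,2)$, $p\in[2,\infty)$, $K>0$, $\bar c>0$ and a positive sequence $\e_n\to0$. On a filtered probability space satisfying the usual conditions, let
\[
X_t=X_0+\int_0^tb_v\,dv+\int_0^t\sigma_v\,dW_v+\int_0^t\!\!\int_{\mathbb R^d}x\,(\mu-\nu)(dv,dx),\qquad 0\le t\le1 .
\]
Here $W$ is a Brownian motion, $\mu$ is the jump measure of $X$, and $\nu(dt,dx)=dt\,F_t(dx)$ is its compensator. Put $c=\sigma\sigma^\top$.

\begin{assumption}\label{A1}
For all $t$ we have $|b_t|\le K$, $\operatorname{tr}c_t\le\bar c$, $F_t(|x|>1)=0$ and $\int|x|^rF_t(dx)\le K$.
\end{assumption}

This is essentially the class of Jacod and Rei\ss{} (2014), with bounded jumps. No regularity in time is required of $b$, $\sigma$ or $F$. Write $\|u\|_p=(n^{-1}\sum_{i=0}^n|u_i|^p)^{1/p}$. For a path, the same symbol refers to its values at the times $i/n$.

\begin{assumption}\label{A2}
The $u_i$ in (\ref{model}) are arbitrary random vectors with $\|u\|_p\le\e_n$.
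\end{assumption}

Let $\mathcal P_n$ be the class of all models, on any probability space, that satisfy Assumptions \ref{A1} and \ref{A2}. The upper bounds in Theorems \ref{T1}--\ref{T3} remain true if only $E\|u\|_p^p\le\e_n^p$, as one sees by taking expectations in the bounds on the noise terms. They therefore also cover Gaussian small noise.

The quantities of interest are
\[
\IV=\int_0^1c_t\,dt,\qquad S(f)=S(f,X)=\sum_{0<t\le1}f(\Delta X_t).
\]

\begin{assumption}\label{A3}
The function $f$ is even, positively homogeneous of degree $s>r$, Lipschitz on the unit sphere and not identically zero.
\end{assumption}

Examples are $|x|^s$, the function $x_1x_2$, which gives the sum of the co-jumps, and the function $x_1^2x_2^2$ used by Jacod and Todorov (2009). Constants $C$, and those implicit in $\asymp$, do not depend on $n$ or on the model in $\mathcal P_n$.

\section{The Effects of Arbitrary Small Noise on Power Variations}

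\subsection{Minimax Rates for Power Variations of the Jumps}

For an integer $k\ge1$, define the statistic with window length $h=k/n$,
\[
V_k(g,Y)=\frac1k\sum_{i=0}^{n-k}g(Y_{i+k}-Y_i).
\]
For $0<a\le1$ let $\bar h(a)=a^2/(L\log(e/a))$, where $L\ge1$ is the constant of Lemma \ref{L1} below. Over a window of length at most $\bar h(a)$, the Brownian part rarely moves by an amount of order $a$. The following bound describes the measurement of jumps of one size.

\begin{proposition}\label{P1}
Suppose Assumption \ref{A1} holds. Let $0<a\le1$, let $|g|\le1$, and suppose that $g$ has Lipschitz constant $1/a$ and vanishes on $\{|x|\le a/2\}$. If $h=k/n\le\bar h(a)$ and $\theta=\e^pa^{r-p}/h$, then
\[
E\sup_{\|u\|_p\le\e}|V_k(g,X+u)-S(g)|\le Ca^{-r}\Big(\frac{\sqrt h}{a}+\theta^{1/p}+\theta\Big).
\]
\end{proposition}

The first two terms balance at $h=(\e^pa^r)^{2/(p+2)}$. Larger jumps thus need longer windows. There are few of them, so the noise can be concentrated on them.

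Let $\chi$ be a smooth radial function with $1_{\{|x|\le1\}}\le\chi\le1_{\{|x|\le2\}}$, and put $f_a(x)=f(x)\{\chi(x/a)-\chi(2x/a)\}$. Let $\mathcal D_n$ be the set of $a\in\{1,\frac12,\frac14,\dots\}$ such that $a\ge a_n$ and $n\bar h(a)\ge1$. We propose the estimator
\[
\widehat S(f)=\sum_{a\in\mathcal D_n}V_{k_a}(f_a,Y),\qquad
k_a=1\vee\Big\lfloor n\min\big\{\bar h(a),(\e_n^pa^r)^{2/(p+2)}\big\}\Big\rfloor .
\]
Put $\kappa=1-r/(p+2)$.

\begin{theorem}\label{T1}
Suppose Assumption \ref{A3} holds and $s-r\notin\{\kappa,1\}$. Then
\begin{align}\label{rate1}
\inf_{\widetilde S}\sup_{\mathcal P_n}E|\widetilde S-S(f)|\asymp n^{-1/2}+\e_n^{p/(p+2)}+a_n^{s-r},
\end{align}
where the infimum is over all estimators, and $\widehat S(f)$ attains this rate.

The lower bound also holds in the two excluded cases. The upper bound then holds with the first term multiplied by $\log n$ if $s-r=1$, and with the second term multiplied by $\log(1/\e_n)$ if $s-r=\kappa$.
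\end{theorem}

The first two terms of (\ref{rate1}) are the uncertainty in the size of one large jump. The third is the contribution of the jumps that cannot be seen.

\subsection{Estimation of Integrated Volatility}

With the estimators applied entry by entry, define
\[
\widehat{\IV}=V_{\lceil n\e_n\rceil}(xx^\top,Y)-\widehat S(xx^\top).
\]

\begin{theorem}\label{T2}
Suppose $r\notin\{1,(p+2)/(p+1)\}$. Then
\[
\inf_{\widetilde{\IV}}\sup_{\mathcal P_n}E|\widetilde{\IV}-\IV|\asymp n^{-1/2}+\e_n^{1/2}+a_n^{2-r},
\]
and $\widehat\IV$ attains this rate. At the two excluded values the lower bound still holds, and the upper bound holds with the additional term $n^{-1/2}\log n$ or $\e_n^{p/(p+2)}\log(1/\e_n)$, respectively.
\end{theorem}

As a function of $\e_n$, the rate changes form at
\[
r_p=\frac{3p-2}{2p-1}\in\Big[\frac43,\frac32\Big).
\]
So when the noise dominates, jumps of infinite variation do not slow the rate as long as $r<r_p$. For negligible noise the rate has the polynomial order found by Jacod and Rei\ss{} (2014). The logarithmic factor differs from their L\'evy case because the volatility in our lower bound reacts to the price.

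\section{Co-jump Test under Arbitrary Small Noise}

Let $d=2$. The size of the largest co-jump is
\[
M=\sup_{0<t\le1}\big(|\Delta X^{(1)}_t|\wedge|\Delta X^{(2)}_t|\big).
\]
As in Jacod and Todorov (2009), hypotheses are sets of paths. We wish to decide between $\{M=0\}$ and $\{M\ge\rho\}$, and either may be taken as the null hypothesis. The minimax sum of the error probabilities is
\[
R_n(\rho)=\inf_\psi\Big\{\sup_{\mathcal P_n}P(\psi=1,\,M=0)+\sup_{\mathcal P_n}P(\psi=0,\,M\ge\rho)\Big\}.
\]
Two time scales matter:
\[
h_1(\rho)=\frac1n\vee\Big(\frac{\e_n}{\rho}\Big)^p,\qquad h_2(\rho)=\rho^{2r}\wedge\frac{\rho^2}{\log(1/\rho)} .
\]
Sampling and noise can move or spread a jump of size $\rho$ over a time $h_1$. Somewhere in $[0,1]$, a process without co-jumps can move by $\rho$ in both coordinates within a time of order $h_2$.

Our statistic counts the windows in which both coordinates move:
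\[
T^{(n)}=\frac1k\sum_{i=0}^{n-k}1\big\{|Y^{(1)}_{i+k}-Y^{(1)}_i|\wedge|Y^{(2)}_{i+k}-Y^{(2)}_i|>\rho/2\big\},\qquad k=\big\lceil n\sqrt{h_1(\rho)h_2(\rho)}\,\big\rceil .
\]

\begin{theorem}\label{T3}
Let $\rho=\rho(n)\to0$, and put
\[
\rho_n=\begin{cases}(\log n/n)^{1/2}\vee(\e_n^p\log(1/\e_n))^{1/(p+2)}&\text{if }r\le1,\\[2pt]
n^{-1/(2r)}\vee\e_n^{p/(p+2r)}&\text{if }r>1.\end{cases}
\]
\begin{itemize}
\item[(i)] If $\rho/\rho_n\to\infty$, both error probabilities of $\psi=1\{T^{(n)}>1/2\}$ tend to zero uniformly over $\mathcal P_n$.
\item[(ii)] If $\rho/\rho_n\to0$, then $R_n(\rho)\to1$.
\end{itemize}
\end{theorem}

The process without co-jumps in the proof of (ii) has jumps in both coordinates. So (ii) also applies to the choice between common and disjoint jumps considered by Kurisu (2016).

\section{Exact Minimax Constants}

Let $d=1$ and $f(x)=|x|^s$. Define
\[
\ell_n=\frac{p(2-r)}{p+2-r}\log\frac1{\e_n},\qquad
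a_n^*=\Big(\frac{2^{2p-1}(p+2)^2\,\bar c\,\ell_n\e_n^p}{K}\Big)^{1/(p+2-r)} .
\]
We assume that the resolution is limited by the noise rather than by the sampling:
\begin{align}\label{dom}
a_n^*\,(n/\log n)^{1/2}\to\infty .
\end{align}
Then $a_n^*\asymp a_n$. The next result shows that all the jumps allowed by Assumption \ref{A1} can be hidden if their size is slightly below $a_n^*$. It is also used in the lower bounds of Section 3.

\begin{proposition}\label{P2}
Suppose (\ref{dom}) holds, and let $x=t_0a_n^*$ with $0<t_0<1$. On one probability space there are processes $X^0$ and $X^1$, each satisfying Assumption \ref{A1} for its own filtration, such that:
\begin{itemize}
\item[(i)] $X^0$ is continuous, and $X^1$ has $(1+o_P(1))Kx^{-r}$ jumps, all equal to $\pm x$;
\item[(ii)] $\IV(X^0)-\IV(X^1)=(1+o_P(1))Kx^{2-r}$;
\item[(iii)] $P(\|X^0-X^1\|_p\le2\e_n)\to1$.
\end{itemize}
\end{proposition}

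When the hidden jumps dominate the error, this pair is asymptotically least favourable.

\begin{theorem}\label{T4}
Suppose (\ref{dom}) holds and $0<s-r<\kappa$. Let
\[
Q_n(t)=\inf_{\widetilde S}\sup_{\mathcal P_n}P\big(|\widetilde S-S(f)|>tK(a_n^*)^{s-r}\big).
\]
Then $Q_n(t)\to0$ for $t>1/2$, and $\liminf_nQ_n(t)\ge1/2$ for $t<1/2$. If $r>r_p$, the same holds with $s=2$ and $\IV$ in place of $S(f)$.
\end{theorem}

Thus $\frac12K(a_n^*)^{s-r}$ is the smallest asymptotic half-width of a uniformly valid confidence interval of fixed length, at every level in $(1/2,1)$.

\section{The Case of a Variance Bound}

Let $p=2$ and $\e_n^2=\zeta n^{-1-2q}$, which is the size assumed by Kurisu (2016). For $r<1$, Theorem \ref{T2} shows that integrated volatility can be estimated at rate $n^{-1/2}$ if and only if $q\ge1/2$. So no estimator can lower the exponent $1/2$ in his result on bipower variation, unless more than the size of the noise is assumed. By Theorem \ref{T1}, the same threshold applies to $\sum(\Delta X^{(1)}\Delta X^{(2)})^2$ for every $r$. Table 1 gives the rates in his main case $q=0$.

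\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
 & Negligible noise & Arbitrary noise, $\e_n^2=\zeta/n$\\
\hline
Integrated volatility & $n^{-1/2}$ \ $(r<1)$ & $n^{-1/4}$ \ $(r<4/3)$\\
 & $(\log n/n)^{1-r/2}$ \ $(r>1)$ & $(\log n/n)^{(2-r)/(4-r)}$ \ $(r>4/3)$\\
$\sum(\Delta X^{(1)}\Delta X^{(2)})^2$ & $n^{-1/2}$ & $n^{-1/4}$\\
Smallest detectable co-jump & $(\log n/n)^{1/2}$ \ $(r\le1)$ & $(\log n/n)^{1/4}$ \ $(r\le1)$\\
 & $n^{-1/(2r)}$ \ $(r>1)$ & $n^{-1/(2+2r)}$ \ $(r>1)$\\
\hline
\end{tabular}
\caption{Minimax rates for $p=2$.}
\end{table}

For $d=1$, $q=0$ and $r>4/3$, Theorem \ref{T4} shows that the minimax error for integrated volatility is asymptotic to
\[
\frac K2\left(\frac{128(2-r)\,\bar c\,\zeta}{(4-r)K}\cdot\frac{\log n}{n}\right)^{(2-r)/(4-r)} .
\]

\section{Concluding Remarks}

A moment bound on the noise is enough to separate jumps from volatility and to test for co-jumps, and we have determined the accuracy with which this can be done. The bound itself has to be assumed. By Proposition \ref{P2}, a continuous martingale observed without noise can also be a jump process observed with noise of size $2\e_n$.

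Three questions remain open. We have not closed the logarithmic gaps at the two critical exponents. The exact constant is known only in the setting of Theorem \ref{T4}. Finally, our procedures use the parameters of the class, and we have not studied adaptation to them.

\appendix
\section{Proofs}

We write $\e=\e_n$, take $n$ large, and let all processes be constant after time $1$.

\subsection{Proofs for Section 3}

\begin{lemma}\label{L1}
There is $L=L(d,K,\bar c)\ge1$ such that, under Assumption \ref{A1}, for every stopping time $\tau$ and all $a,h\in(0,1]$,
\begin{align}
E\Big[\sup_{t\le h}|X_{\tau+t}-X_\tau|^2\,\Big|\,\mathcal F_\tau\Big]&\le Ch,\label{mom}\\
P\Big(\sup_{t\le h}|X_{\tau+t}-X_\tau|\ge a/8\,\Big|\,\mathcal F_\tau\Big)&\le Cha^{-r}\qquad\text{if }h\le\bar h(a).\label{tail}
\end{align}
\end{lemma}

\begin{proof}
Since $\int|x|^2F_t(dx)\le K$, Doob's inequality gives (\ref{mom}).

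A jump larger than $a$ occurs in the interval with conditional probability at most $Kha^{-r}$. After such jumps are removed, three terms remain. The drift, including the compensator of the removed jumps, moves by at most $2Kh/a$, which is below $a/24$ if $L>48K$. The martingale of small jumps has variance at most $Kha^{2-r}$, so it reaches $a/24$ with probability at most $Cha^{-r}$. The continuous martingale reaches $a/24$ with probability at most $Ce^{-c_0y}$, where $y=a^2/h$ and $c_0=c_0(d,\bar c)>0$. If $c_0L\ge4$, then $e^{-c_0y}\le Cy^{-1}e^{-c_0y/2}\le Ch$. This proves (\ref{tail}).
\end{proof}

Consider a window $(v,v+h]$ with $h\le\bar h(a)$, and let $\tau=\inf\{t>v:|X_t-X_v|>a/8\}$. Put $\xi=\Delta X_\tau1_{\{\tau\le v+h\}}$. We call the window \emph{irregular at level $a$} if $\tau\le v+h$ and $\sup_{\tau\le t\le v+h}|X_t-X_\tau|\ge a/8$. Applying (\ref{tail}) at $v$ and at $\tau$ gives
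\begin{align}\label{irr}
P(\tau\le v+h)\le Cha^{-r},\qquad P(\text{the window is irregular})\le C(ha^{-r})^2 .
\end{align}
In a regular window,
\begin{align}\label{reg}
|X_{v+h}-X_v-\xi|\le a/4,\qquad |\Delta X_t|\le a/4\ \text{ for }t\ne\tau .
\end{align}

\begin{proof}[Proof of Proposition \ref{P1}]
Let $U=g(X_{v+h}-X_v)-\sum_{v<t\le v+h}g(\Delta X_t)$. In a regular window, (\ref{reg}) gives $U=g(X_{v+h}-X_v)-g(\xi)$, which vanishes unless $|\xi|>a/4$. In that window, therefore,
\[
a|U|\le\sum_{v<t\le v+h}|X_{t-}-X_v|1_{\{|\Delta X_t|>a/4\}}+|X_{v+h}-X_\tau|1_{\{\tau\le v+h\}} .
\]
By compensation, (\ref{mom}) and (\ref{irr}), each term on the right has expectation at most $Ch^{3/2}a^{-r}$.

In an irregular window, $|U|$ is at most $2$ plus the number of jumps larger than $a/2$ in $(\tau,v+h]$. This contributes at most $C(ha^{-r})^2$ to $E|U|$. Since $ha^{-r}\le\sqrt h/a$, we get $E|U|\le Cha^{-r}\sqrt h/a$.

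Each time in $[h,1-h]$ lies in exactly $k$ of the windows $(i/n,(i+k)/n]$. The expected number of jumps larger than $a/2$ at other times is at most $Cha^{-r}$. Hence
\[
E|V_k(g,X)-S(g)|\le Ca^{-r}\sqrt h/a .
\]

For the noise, put $e_i=u_{i+k}-u_i$, so that $k^{-1}\sum_i|e_i|^p\le(2\e)^p/h$. For all $x$ and $e$,
\[
|g(x+e)-g(x)|\le\frac{|e|}{a}1_{\{|x|>a/4\}}+\Big(\frac{4|e|}{a}\Big)^p .
\]
Let $N=k^{-1}\#\{i:|X_{(i+k)/n}-X_{i/n}|>a/4\}$. Then $EN\le Ca^{-r}$ by (\ref{tail}). H\"older's inequality gives
\[
|V_k(g,X+u)-V_k(g,X)|\le\frac{2\e}{ah^{1/p}}N^{1-1/p}+\frac{(8\e)^p}{a^ph}.
\]
The right side does not depend on $u$, and its expectation is at most $Ca^{-r}(\theta^{1/p}+\theta)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{T1} and \ref{T2}]
The smallest element $\underline a$ of $\mathcal D_n$ satisfies $\underline a\asymp a_n$. For $|x|\le1$,
\[
f(x)=f(x)\chi(2x/\underline a)+\sum_{a\in\mathcal D_n}f_a(x).
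\]
The first function vanishes for $|x|>\underline a$, so it contributes at most $Ca_n^{s-r}$ to the risk.

Since $f_a(x)=a^sf_1(x/a)$, Proposition \ref{P1} applies to $f_a/(Ca^s)$ with $h=k_a/n$. For $a\in\mathcal D_n$ we have $\log(e/a)\le C\log(1/\e)$. The definition of $k_a$ then gives
\[
\frac{\sqrt h}a\le\frac{n^{-1/2}}a+\frac{\e^{p/(p+2)}}{a^\kappa},\qquad
\theta\le2\Big(\frac{\e^{p/(p+2)}}{a^\kappa}\Big)^p+C\frac{\e^p\log(1/\e)}{a^{p+2-r}}\le C .
\]
So the expected error at scale $a$ is at most
\begin{align}\label{scale}
Ca^{s-r}\Big\{\frac{n^{-1/2}}{a}+\frac{\e^{p/(p+2)}}{a^\kappa}+\frac{\e\log^{1/p}(1/\e)}{a^{(p+2-r)/p}}\Big\}\le Ca^{s-r}\Big(\frac{a_n}a\Big)^{\kappa}.
\end{align}
The last inequality uses (\ref{an}) and $\kappa<1<(p+2-r)/p$.

Each of the three terms on the left of (\ref{scale}) is a multiple of a power of $a$. If the power is negative, its sum over $\mathcal D_n$ is at most $Ca_n^{s-r}$. If the power is positive, the sum is at most $C$ times the value at $a=1$. If the power is zero, the sum is that value times $\#\mathcal D_n\le C\min\{\log n,\log(1/\e)\}$. For the third term this factor is harmless, because $\e\log^2(1/\e)\le C\e^{p/(p+2)}$. For the first two terms it occurs only in the excluded cases. This proves the upper bound in Theorem \ref{T1}.

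Now let $k=\lceil n\e\rceil$ and $h=k/n$. Then $V_k(xx^\top,X)$ is an average of $k$ realized covariances with mesh $h$. Each covers $[0,1]$ except for a set of length at most $2h$. By It\^o's formula and (\ref{mom}), each differs from $[X,X]_1$ by at most $C\sqrt h$ in $L^1$. Since $p\ge2$, we have $k^{-1}\sum|e_i|^2\le8\e^2/h\le8\e$. The Cauchy--Schwarz inequality now gives
\begin{align}\label{QV}
E\big|V_k(xx^\top,Y)-[X,X]_1\big|\le C(n^{-1/2}+\e^{1/2}).
\end{align}
We have $[X,X]_1=\IV+S(xx^\top)$ and $\e^{p/(p+2)}\le\e^{1/2}$. So the upper bound in Theorem \ref{T2} follows from the case $s=2$ of Theorem \ref{T1}.
\end{proof}

All the lower bounds use the following observation.

\begin{lemma}\label{L2}
Let $X^0$ and $X^1$ be defined on one probability space, each satisfying Assumption \ref{A1} for its own filtration. Let $G$ be an event on which $\|X^0-X^1\|_p\le2\e$. Then there are two models in $\mathcal P_n$, with latent processes $X^0$ and $X^1$, whose observations coincide on $G$.

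If the two targets differ by more than $2\Delta$ on $G$, then every estimator has error larger than $\Delta$ with probability at least $P(G)/2$ in one of the two models.
\end{lemma}

\begin{proof}
In model $j$, observe $(X^0+X^1)/2$ on $G$ and $X^j$ off $G$. On $G$ the estimator takes the same value in both models, so at least one of its two errors exceeds $\Delta$.
\end{proof}

For $h=k/n$ and $m=\lfloor1/h\rfloor$, we call $((j-1)h,jh]$, $1\le j\le m$, the \emph{cells}. The processes constructed below start at $0$ and are constant after $mh$. The next lemma shows that a continuous martingale with bounded volatility can reproduce rare large increments.

\begin{lemma}\label{L3}
There is $c_r>0$ with the following property. Fix $0<\sigma^2<\bar c$. Let $h\to0$, $\alpha=h^{1-r/2+o(1)}$ and $0<A^2\le c_r\log(1/h)$. Let $\xi$ equal $\pm A$ with probability $\alpha/2$ each and $0$ otherwise, and let $B$ be an independent Brownian motion. Let $Z^1,\dots,Z^m$ be independent copies of $Z=(B_t+t\xi)_{0\le t\le1}$, and define $\widetilde X$ by
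\[
\widetilde X_{(j-1+t)h}-\widetilde X_{(j-1)h}=\sigma\sqrt h\,Z^j_t,\qquad0\le t\le1 .
\]
Then there is a continuous martingale $X^0$ in the filtration of $\widetilde X$ that satisfies Assumption \ref{A1} and has the following properties. With probability tending to one, $X^0=\widetilde X$ at the endpoints of all cells and $\sup_t|X^0_t-\widetilde X_t|\le\sqrt h\,\alpha^{2/3}$. Moreover,
\[
\IV(X^0)=\sigma^2mh\{1+(1+o_P(1))\alpha A^2\}.
\]
\end{lemma}

\begin{proof}
Let $\hat\xi_t$ and $v_t$ be the conditional mean and variance of $\xi$ given the path of $Z$ up to time $t$. By Bayes' formula, the posterior weight of a value $y$ is proportional to its prior weight times $\exp(yZ_t-y^2t/2)$. The innovation $I_t=Z_t-\int_0^t\hat\xi_{t'}\,dt'$ is a Brownian motion, and It\^o's formula gives $d\hat\xi_t=v_t\,dI_t$. Thus $N_t=Z_t+(1-t)\hat\xi_t$ satisfies
\[
N_0=0,\qquad N_1=Z_1,\qquad dN_t=\{1+(1-t)v_t\}\,dI_t .
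\]
Rescale and concatenate the copies $N^j$ in the same way as the $Z^j$. Let $X^0$ be the result, stopped when some $|Z^j|$ first reaches $R=A+2\sqrt{\log(1/h)}$. Stopping has probability at most $2mh^2\to0$.

For small $c_r$ we have $AR\le\frac14\log(1/\alpha)$. Before stopping, the posterior probability of $\{\xi\ne0\}$ is then at most $2\alpha e^{AR}\le2\alpha^{3/4}$. Hence $|\hat\xi_t|\le2A\alpha^{3/4}$ and $v_t\le2A^2\alpha^{3/4}$. The first bound gives the claim on $X^0-\widetilde X$. The second shows that the squared volatility of $X^0$ is at most $\bar c$.

Finally, $D=\langle N\rangle_1-1$ satisfies $0\le D\le2A^2+A^4$ and $ED=EZ_1^2-1=\alpha A^2$. For a sum of $m$ independent copies of $D$, the ratio of the variance to the squared mean is at most $(2+A^2)/(m\alpha)$. This tends to zero because $m\alpha=h^{-r/2+o(1)}$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{T1} and \ref{T2}]
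We use processes that move along one line, on which $f$ does not vanish identically. So we may assume $d=1$ and $f(x)=|x|^s$. Fix $0<\sigma^2<\bar c\wedge1$. We apply Lemma \ref{L2} to three pairs of processes.

\medskip
(Step 1) \emph{The term $n^{-1/2}+\e^{p/(p+2)}$ for $S(f)$.} Take $k=1\vee\lfloor n\e^{2p/(p+2)}\rfloor$. Let $\tau$ be exponential with rate $K$. On $[0,mh]$ put
\[
X^0_t=\sigma W_t+\tfrac121_{\{t\ge\tau\}},\qquad X^1_t=\sigma W'_t+(\tfrac12+\sigma\sqrt h)1_{\{t\ge\tau\}},
\]
where $W$ and $W'$ are Brownian motions, each independent of $\tau$.

On $\{\tau<mh\}$, let $\phi$ rise linearly from $0$ to $1$ across the cell containing $\tau$ and be constant elsewhere. The shift $\sqrt h\phi$ has Cameron--Martin norm $1$. Given $\tau$, we can therefore couple $W$ and $W'$ so that $W=W'+\sqrt h\phi$ with probability at least $1/2$. On this event $\|X^0-X^1\|_p\le\sqrt h\,((k-1)/n)^{1/p}\le\e$. The targets differ by an amount of order $\sqrt h\asymp n^{-1/2}+\e^{p/(p+2)}$.

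\medskip
(Step 2) \emph{The term $n^{-1/2}+\e^{1/2}$ for $\IV$.} Take $k=1\vee\lfloor n\e\rfloor$, $X^0=\sigma W$ and $X^1=\sigma(1-\eta\sqrt h)W'$, with a small constant $\eta>0$. The Kullback--Leibler divergence between their vectors of cell increments is at most $C\eta^2$. So these vectors can be coupled to agree with probability at least $3/4$.

Within each cell, use the same standardized Brownian bridge for both processes. Given that the increments agree, $E\|X^0-X^1\|_p^p$ is zero if $k=1$, and at most $C(\eta h)^p\le C(\eta\e)^p$ otherwise. For small $\eta$, Lemma \ref{L2} applies with $P(G)\ge1/2$. The targets differ by an amount of order $\sqrt h\asymp n^{-1/2}+\e^{1/2}$.

\medskip
(Step 3) \emph{The terms $a_n^{s-r}$ and $a_n^{2-r}$.} By passing to subsequences, we may assume that $a_n(n/\log n)^{1/2}$ either tends to infinity or is bounded. In the first case (\ref{dom}) holds, and Proposition \ref{P2}, proved in Section A.3, supplies the pair.

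In the second case take $h=1/n$, $A^2=c_r\log n$ and $x=\sigma\sqrt hA\asymp a_n$. Let $X^1=\sigma W+J$, with $J$ independent of $W$. In each cell, $J$ jumps only at the first point, if any, of a Poisson process with rate $Kx^{-r}$. The jump is $\pm x$ with equal probabilities. Then $X^1$ satisfies Assumption \ref{A1}, and a cell contains a jump with probability $\alpha\sim Kx^{-r}h=h^{1-r/2+o(1)}$.

Replacing each jump by a linear movement across its cell gives a process $\widetilde X$ as in Lemma \ref{L3}. With probability tending to one, the martingale $X^0$ of that lemma equals $X^1$ at every observation time. The number of jumps of $X^1$ is binomial with mean $m\alpha\sim Kx^{-r}\to\infty$. Therefore
\begin{align}\label{gap}
\begin{split}
S(f,X^1)-S(f,X^0)&=(1+o_P(1))Kx^{s-r},\\
\IV(X^0)-\IV(X^1)&=(1+o_P(1))Kx^{2-r}.
\end{split}
\end{align}
Lemma \ref{L2} completes the proof.
\end{proof}

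\subsection{Proofs for Section 4}

\begin{proof}[Proof of Theorem \ref{T3}]
For small $\rho$, $h_2=\rho^2/\log(1/\rho)$ if $r\le1$ and $h_2=\rho^{2r}$ if $r>1$. It follows that $h_1/h_2\to0$ in case (i), and $h_1/h_2\to\infty$ in case (ii).

\medskip
(i) The window $h=k/n$ satisfies $h_1/h\to0$ and $h/h_2\to0$. In particular $h\le\bar h(\rho)$. Call the $i$th window \emph{spoiled} if it is irregular at level $\rho$ or if $|u_{i+k}-u_i|>\rho/8$. By (\ref{irr}) and Markov's inequality,
\[
k^{-1}E\,\#\{\text{spoiled windows}\}\le Ch\rho^{-2r}+C(\e/\rho)^p/h\to0 .
\]
In any other window, $|Y_{i+k}-Y_i-\xi|\le3\rho/8$ by (\ref{reg}).

On $\{M=0\}$, one coordinate of $\xi$ vanishes. So only spoiled windows contribute to $T^{(n)}$, and the first error probability tends to zero.

On $\{M\ge\rho\}$ there is a jump with both coordinates at least $\rho$ in absolute value. Except with probability $2Kh\rho^{-r}\to0$, it occurs in $[h,1-h]$ and so lies in $k$ windows. In each of these that is not spoiled, it equals $\xi$ by (\ref{reg}), and the window contributes to $T^{(n)}$. So the second error probability also tends to zero.

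\medskip
(ii) Take $k=1\vee\lfloor n\min\{h_1,\sqrt{h_2}\}\rfloor$. Then $h\to0$, $h/h_2\to\infty$ and $(k-1)/n\le(\e/\rho)^p$. Let $\sigma^2=\bar c/2$ and $\lambda=K\rho^{-r}/3$.

Let $X^0$ have independent coordinates of the form $\sigma W_t+\rho(N_t-\lambda t)$, where $N$ is a Poisson process with rate $\lambda$, independent of $W$. Let $X^1$ be a copy of $X^0$ plus $(\rho,\rho)1_{\{t\ge\tau\}}$, where $\tau$ is independent and exponential with a fixed rate $\lambda_0$. Both processes satisfy Assumption \ref{A1} for large $n$. We have $M(X^0)=0$, and $M(X^1)=\rho$ with probability tending to $1-e^{-\lambda_0}$.

We modify the added co-jump within its cell in one of two ways, and call the result $Z$. If $r\le1$, we replace it by a linear movement across the cell. If $r>1$, we move its two coordinates to independent uniform times in the cell. In both cases
\[
\|Z-X^1\|_p\le\sqrt2\rho\,((k-1)/n)^{1/p}\le2\e .
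\]

The density of the law of $Z$ with respect to that of $X^0$ is $1+\sum_j\alpha_j(L_j-1)$. Here $\alpha_j\le\lambda_0h$ is the probability that $\tau$ falls in cell $j$, and the $L_j$ are i.i.d.\ likelihood ratios, one for each cell. The $\chi^2$-divergence is therefore at most $\lambda_0hEL_1^2$.

If $r\le1$, then $hEL_1^2=h\exp\{2\rho^2/(\sigma^2h)\}$. This is at most $Ch$ when $h\ge\rho^2$, and at most $\rho^{2-o(1)}$ otherwise. If $r>1$, then $L_1$ is the product of the two Poisson counts in the cell divided by $(\lambda h)^2$. Hence
\[
hEL_1^2=h\Big(1+\frac1{\lambda h}\Big)^2\le2h+\frac{C\rho^{2r}}h\to0 .
\]
In both cases $Z$ and $X^0$ can be coupled to agree with probability tending to one.

By Lemma \ref{L2}, the observations then coincide on an event of probability $1-e^{-\lambda_0}-o(1)$ on which $M(X^0)=0$ and $M(X^1)=\rho$. On this event every test errs in one of the two models. Since $\lambda_0$ is arbitrary and $R_n\le1$, we obtain $R_n(\rho)\to1$.
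\end{proof}

\subsection{Proofs for Section 5}

Write $a=a_n^*$ and $\ell=\ell_n$, and put
\[
H=a^2\ell^{-1/2},\qquad\gamma=\frac{2^{2-p}}{(p+2)^2},\qquad\Gamma(x)=\frac{\gamma|x|^{p+2}}{2\bar c\,\ell}.
\]
We shall see that $\Gamma(x)$ is the contribution to $\|\cdot\|_p^p$ needed to hide a jump of size $x$. The definitions and (\ref{dom}) give
\begin{align}\label{rel}
Ka^{-r}\Gamma(a)=(2\e)^p,\qquad e^{-\ell}=a^{2-r+o(1)},\qquad na^2/\ell\to\infty .
\end{align}

We use the following form of the transportation inequality (Talagrand, 1996; Feyel and \"Ust\"unel, 2004). Let $Q_0$ be the law of the standard Brownian bridge and $Q$ any law on $C[0,1]$. Then there is a coupling $(\beta,\beta')$ of $Q$ and $Q_0$ with
\begin{align}\label{tal}
E\|\beta-\beta'\|_\infty^2\le2\KL(Q\,|\,Q_0).
\end{align}
An optimal coupling can be chosen measurably in $Q$ (Villani, 2009, Corollary 5.22).

\begin{proof}[Proof of Proposition \ref{P2}]
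Choose $\eta\in(0,1)$ with $t_0^{p+2-r}(1+\eta)<(1-\eta)^2$. Put $\sigma^2=(1-\eta)\bar c$, and use cells of length $h=\lfloor nH\rfloor/n\sim H$.

\medskip
(Step 1) \emph{Gradual jumps.} For $\upsilon>0$, let $y(0)=1/2$ and $y'=-(y^{p/2}\vee\upsilon)$ until $y$ reaches $0$, at a time $T$. Let $y=0$ afterwards. As $\upsilon\to0$, both $\int y^p$ and $\int(y')^2$ tend to $\int_0^{1/2}v^{p/2}dv=\sqrt\gamma/2$. Put $\phi(t)=y(-t)$ for $t<0$ and $\phi(t)=1-y(t)$ for $t\ge0$. Fix $\upsilon$ so small that
\[
\int|\phi-1_{[0,\infty)}|^p\cdot\int(\phi')^2\le(1+\eta)\gamma .
\]
Define $h_0$ by
\begin{align}\label{energy}
\frac{x^2}{2\sigma^2h_0}\int(\phi')^2=(1-\eta)\ell .
\end{align}
Then $h_0\asymp a^2/\ell$, so $h_0/h\to0$ and $nh_0\to\infty$.

Define $X^1=\sigma W+J$ as in Step 3 of the lower bounds in Section A.1, but with the Poisson process switched off within distance $Th_0$ of the cell endpoints. A cell contains a jump with probability
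\[
\alpha\sim Kx^{-r}h=e^{-(1+o(1))\ell},
\]
and there are $(1+o_P(1))Kx^{-r}$ jumps.

Let $\bar X$ be obtained from $X^1$ by replacing each step $\pm x1_{\{t\ge\tau\}}$ by $\pm x\phi((t-\tau)/h_0)$. The two processes agree at the cell endpoints. Since $nh_0\to\infty$, approximation by Riemann sums gives
\begin{align}\label{cost}
\begin{split}
\|\bar X-X^1\|_p^p&=(1+o_P(1))Kx^{-r}\,x^ph_0\int|\phi-1_{[0,\infty)}|^p\\
&\le(1+o_P(1))\frac{t_0^{p+2-r}(1+\eta)}{(1-\eta)^2}(2\e)^p ,
\end{split}
\end{align}
where we used (\ref{energy}) and (\ref{rel}).

\medskip
(Step 2) \emph{An entropy bound.} Let $\bar Z$ be the increment process of $\bar X$ in one cell, rescaled to $[0,1]$ and divided by $\sigma\sqrt h$. Its law is a mixture of laws with densities $1+\alpha(L-1)$ with respect to Wiener measure $\mathbb W$. Here $L$ is the density of a Cameron--Martin shift. By (\ref{energy}), $E_{\mathbb W}L^{1+\eta}=\exp\{\eta(1+\eta)(1-\eta)\ell\}$.

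For $v\ge-1$ we have $(1+v)\log(1+v)-v\le C_\eta|v|^{1+\eta}$. By convexity of the divergence,
\begin{align}\label{ent}
\KL(\mathcal L(\bar Z)\,|\,\mathbb W)\le C\alpha^{1+\eta}\big(1+e^{\eta(1-\eta^2)\ell}\big)=\alpha^{1+\eta^3+o(1)} .
\end{align}

\medskip
(Step 3) \emph{The continuous martingale.} Let $\beta_t=\bar Z_t-t\bar Z_1$. Apply (\ref{tal}) to the conditional law of $\beta$ given $\bar Z_1$. The chain rule for the divergence and (\ref{ent}) give a standard bridge $\beta'$, independent of $\bar Z_1$, with
\[
E\|\beta-\beta'\|_\infty^2\le\alpha^{1+\eta^3+o(1)} .
\]
Put $A=x/(\sigma\sqrt h)\asymp\ell^{1/4}$. Each moment of $\|\beta-\beta'\|_\infty$ is bounded by a power of $\ell$. H\"older's inequality between the second moment and a sufficiently high moment therefore gives
\begin{align}\label{pth}
E\|\beta-\beta'\|_\infty^p\le\alpha^{1+\eta^3/2}.
\end{align}

Since $\bar Z_1$ has the law of $B_1+\xi$ in Lemma \ref{L3}, the process $Z_t=\beta'_t+t\bar Z_1$ has the law of $B_t+t\xi$. Carry out this construction independently in each cell. Lemma \ref{L3} applies, because $A^2=o(\log(1/h))$ and $\alpha=h^{1-r/2+o(1)}$. It gives $\widetilde X$ and $X^0$, and (i) and (ii) follow as in (\ref{gap}).

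The processes $\widetilde X$ and $\bar X$ agree at the cell endpoints, and within a cell they differ by $\sigma\sqrt h(\beta'-\beta)$. By (\ref{pth}) and Lemma \ref{L3},
\[
\|X^0-\bar X\|_p^p=O_P\big(h^{p/2}\alpha^{1+\eta^3/2}+h^{p/2}\alpha^{2p/3}\big).
\]
This is $o_P(\e^p)$, because $h^{p/2}\alpha=\e^{p+o(1)}$, $2p/3>1$, and $\alpha$ is at most a positive power of $\e$. Together with (\ref{cost}), this proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
The assertions for $t<1/2$ follow from Lemma \ref{L2} and Proposition \ref{P2}, with $t_0$ close to $1$.

If $r>r_p$, then $2-r<\kappa$ and $n^{-1/2}+\e^{1/2}=o(a^{2-r})$. By (\ref{QV}), the upper bound for $\IV$ then follows from that for $S(f)$ with $s=2$. To prove the upper bound for $S(f)$, we construct a set of typical paths on which $S(f,\cdot)$ has a small modulus of continuity for $\|\cdot\|_p$.

\medskip
(Step 1) \emph{Typical paths.} Fix $\eta\in(0,1)$ and a large constant $\Lambda$. Let $a'\in\mathcal D_n\cap[\Lambda a,2\Lambda a)$. Put $f^\flat(x)=|x|^s\chi(2x/a')$ and $f^\sharp=f-f^\flat$. Let $\widehat S^\sharp(Y)$ be the part of the sum defining $\widehat S(f)$ that comes from scales at least $a'$. Put
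\[
w=a\ell^{-1/(8p)},\qquad N=a^{-r}\ell^{-1/8}.
\]

We use the following terms for a c\`adl\`ag path $z$. A jump is \emph{large} if its absolute value exceeds $w$. A large jump at time $\tau$ is \emph{clean} if $[\tau-2H,\tau+2H]\subset[0,1]$ and $z$, with this jump removed, oscillates by at most $w$ on that interval. The intervals $I_\tau=[\tau-H,\tau+H]$ of distinct clean jumps are disjoint.

The \emph{blocks} are the intervals $[2jH,(2j+4)H]\cap[0,1]$, $j\ge0$. A block is \emph{good} if $z$, with all its large jumps removed, stays within $6w$ of an absolutely continuous function $\varphi$ on the block, where
\begin{align}\label{good}
\int(\varphi')^2\le2\bar c(1+\eta)\ell .
\end{align}
Otherwise the block is \emph{bad}. Let $\mathcal T_n$ be the set of paths $z$ such that
\begin{itemize}
\item[(a)] $\sum_t|\Delta z_t|^r1_{\{|\Delta z_t|\le a'\}}\le(1+\eta)K$;
\item[(b)] $\sup_{\|u\|_p\le2\e}|\widehat S^\sharp(z+u)-S(f^\sharp,z)|\le\eta a^{s-r}$;
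\item[(c)] at most $N$ large jumps are not clean;
\item[(d)] at most $N$ blocks are bad.
\end{itemize}

\medskip
(Step 2) \emph{For large $\Lambda$, we have $P(X\in\mathcal T_n)\ge1-\eta-o(1)$ uniformly over $\mathcal P_n$.}

The sum in (a) has compensator at most $K$. The compensated sum has variance at most $K(a')^r\to0$.

For (b), we use Proposition \ref{P1} and (\ref{scale}), in which doubling the noise changes only the constants. The expected supremum is at most $C\Lambda^{s-r-\kappa}a^{s-r}$. Since $s-r<\kappa$, condition (b) fails with probability at most $\eta$ if $\Lambda$ is large.

For (c), consider a large jump at $\tau$ that is not clean. Either $\tau$ is within $2H$ of $0$ or $1$, or $X$ moves more than $w/4$ from its initial value on $[\tau-2H,\tau)$ or on $[\tau,\tau+2H]$. The first two conditions are predictable, and the last is controlled by conditioning at $\tau$. Large jumps have intensity at most $Kw^{-r}$. By (\ref{mom}), the expected number of such jumps is at most
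\[
Cw^{-r}H/w^2\le Ca^{-r}\ell^{-1/4}=o(N).
\]

For (d), divide a block into $J=\lceil\ell^{3/4}\rceil$ pieces of equal length $h'$. Let $\varphi$ be, up to an additive constant, the linear interpolation of the continuous martingale part of $X$ on this grid. The increments $\Delta_j$ of this martingale are conditionally sub-Gaussian with variance proxy $\bar ch'$. Hence, for $0<\lambda<1$,
\[
E\exp\Big\{\frac{\lambda}{2\bar c}\int(\varphi')^2\Big\}=E\exp\Big\{\frac{\lambda}{2\bar ch'}\sum_j\Delta_j^2\Big\}\le(1-\lambda)^{-J/2}.
\]
Choosing $\lambda(1+\eta)=1+\eta/2$ shows that (\ref{good}) fails with probability at most $e^{-(1+\eta/2+o(1))\ell}$.

Three terms make up the distance between $\varphi$ and the path without its large jumps. Since $w^2/h'\ge\ell^{9/8}/4$, the continuous martingale stays within $2w$ of its interpolation, except with probability $2J\exp\{-\ell^{9/8}/(8\bar c)\}$. The drift, including the compensator of the large jumps, moves by at most $8KH/w\le w$. The martingale of the remaining jumps has jumps at most $w$. To exceed $3w$, it must move by $w$ twice in succession, and by Doob's inequality this has probability at most $(4KHw^{-r})^2=e^{-(2+o(1))\ell}$.

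There are $a^{-2+o(1)}$ blocks. By (\ref{rel}), the expected number of bad blocks is at most $a^{-r}e^{-(\eta/2+o(1))\ell}=o(N)$. This completes Step 2.

\medskip
(Step 3) \emph{The cost of an unmatched jump.} Let $z,z'\in\mathcal T_n$ satisfy $\|z-z'\|_p\le2(1+1/n)\e$, and put $D=z-z'$. All $o(\cdot)$ terms below are uniform in $z$ and $z'$. Consider the jumps $x=\Delta z_\tau$ with $\eta a<|x|\le a'$. By (a) there are $O(a^{-r})$ of them.

Discard such a jump if it is not clean, if $I_\tau$ contains a large jump of $z'$ that is not clean, or if $I_\tau$ is contained in a bad block of $z'$. By (c), (d) and the disjointness of the intervals, at most $4N$ jumps are discarded. Call a remaining jump \emph{matched} if $I_\tau$ contains a jump $x'$ of $z'$ with $|x-x'|\le6w$. We claim that every remaining unmatched jump satisfies
\begin{align}\label{claim}
\frac1n\sum_{i/n\in I_\tau}|D_{i/n}|^p\ge(1-o(1))\frac{\Gamma(x)}{1+\eta}.
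\end{align}
Note that $w^pH=a^{p+2}\ell^{-5/8}$ is of larger order than $\Gamma(a')$. So (\ref{claim}) holds whenever its left side is at least $w^pH/2$.

Suppose first that $I_\tau$ contains a large jump $x'$ of $z'$, at time $\tau'$. This jump is clean, and $|x-x'|>6w$. On $I_\tau$, the function $D-x1_{[\tau,1]}+x'1_{[\tau',1]}$ oscillates by at most $2w$. If $|\tau-\tau'|\le H/2$, consider the intervals $[\tau-H,\tau-H/2)$ and $(\tau+H/2,\tau+H]$. Otherwise consider $[\tau-H/2,\tau)$ and $(\tau,\tau+H/2]$. In either case, every value of $D$ on one interval differs from every value on the other by more than $4w$. So $|D|\ge2w$ throughout one of them. That interval contains at least $nH/4$ observation times, and (\ref{claim}) follows.

Suppose next that $z'$ has no large jump in $I_\tau$. The interval $I_\tau$ lies in a good block of $z'$. On $I_\tau$, therefore, $D$ is within $7w$ of $\widetilde D=\text{const}+x1_{[\tau,1]}-\varphi$, where $\varphi$ satisfies (\ref{good}). Put
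\[
w'=7w+(4\bar c\ell/n)^{1/2}=o(a),\qquad y=(|\widetilde D|-w')_+ .
\]
For $|t-\tau|\le H/2$, round $t$ away from $\tau$ to an observation time $i/n$. By (\ref{good}) and the Cauchy--Schwarz inequality, $y(t)\le|D_{i/n}|$. So the left side of (\ref{claim}) is at least $\int y^p$, where integrals are now over $0<|t-\tau|\le H/2$.

If $y\ge w$ on all of one side of $\tau$, this integral is at least $w^pH/2$. Otherwise $y$ falls below $w$ on both sides, and we use the argument behind the inequality of Sz.-Nagy (1941). Since $y(\tau-)+y(\tau)\ge|x|-2w'$, the Cauchy--Schwarz inequality and convexity give
\begin{align*}
\Big(\int y^p\int(y')^2\Big)^{1/2}\ge\int y^{p/2}|y'|
&\ge\frac2{p+2}\Big\{y(\tau-)^{\frac{p+2}2}+y(\tau)^{\frac{p+2}2}-2w^{\frac{p+2}2}\Big\}\\
&\ge(1-o(1))\big(\gamma|x|^{p+2}\big)^{1/2}.
\end{align*}
Since $|y'|\le|\varphi'|$, the bound (\ref{good}) yields (\ref{claim}).

\medskip
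(Step 4) \emph{Conclusion.} Let $\mathcal U$ be the collection of remaining unmatched jumps. Sum (\ref{claim}) over the disjoint intervals $I_\tau$, and use (\ref{rel}) and (a). This gives
\[
\sum_{\mathcal U}|x|^{p+2}\le(1+\eta+o(1))Ka^{p+2-r},\qquad\sum_{\mathcal U}|x|^r\le(1+\eta)K .
\]
Since $r<s<p+2$, H\"older's inequality gives $\sum_{\mathcal U}|x|^s\le(1+\eta+o(1))Ka^{s-r}$.

We now bound the other contributions to $S(f^\flat,z)-S(f^\flat,z')$. By (a), the jumps of $z$ with $|x|\le\eta a$ contribute at most $2K(\eta a)^{s-r}$. The discarded jumps contribute at most $4N(a')^s=o(a^{s-r})$. Matched jumps have distinct partners and satisfy $|f^\flat(x)-f^\flat(x')|=o(a^s)$, so the matched pairs contribute $o(a^{s-r})$ in total. The other jumps of $z'$ only decrease the difference, because $f^\flat\ge0$.

Applying (b) to both paths at the point $(z+z')/2$ gives $|S(f^\sharp,z)-S(f^\sharp,z')|\le2\eta a^{s-r}$. By symmetry in $z$ and $z'$, we conclude that
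\begin{align}\label{modulus}
|S(f,z)-S(f,z')|\le\big\{(1+\eta+2\eta^{s-r})K+2\eta+o(1)\big\}a^{s-r}.
\end{align}

Let $\widetilde S$ be the midpoint between the supremum and the infimum of
\[
\big\{S(f,z):z\in\mathcal T_n,\ \|z-Y\|_p<(1+1/n)\e\big\},
\]
and put $\widetilde S=0$ if this set is empty. The supremum and the infimum are semicontinuous in $Y$, so $\widetilde S$ is measurable. On $\{X\in\mathcal T_n\}$ the set contains $S(f,X)$, and the error of $\widetilde S$ is at most half the right side of (\ref{modulus}).

Given $t>1/2$, Step 2 now shows that $\limsup_nQ_n(t)\le\eta$ for every sufficiently small $\eta$. Hence $Q_n(t)\to0$.
\end{proof}

\section*{References}
\begingroup
\small\parindent0pt\parskip3pt

Andersen, T. G., Li, Y., Todorov, V. and Zhou, B. (2023). Volatility measurement with pockets of extreme return persistence. \emph{J. Econometrics} 237.

Barndorff-Nielsen, O. E., Hansen, P. R., Lunde, A. and Shephard, N. (2009). Realized kernels in practice: trades and quotes. \emph{Econom. J.} 12, C1--C32.

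Bibinger, M. and Winkelmann, L. (2015). Econometrics of co-jumps in high-frequency data with noise. \emph{J. Econometrics} 184, 361--378.

Bull, A. D. (2014). Estimating time-changes in noisy L\'evy models. \emph{Ann. Statist.} 42, 2026--2057.

Da, R. and Xiu, D. (2021). When moving-average models meet high-frequency data: uniform inference on volatility. \emph{Econometrica} 89, 2787--2825.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.

Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48, 2494--2524.

Feyel, D. and \"Ust\"unel, A. S. (2004). Monge--Kantorovitch measure transportation and Monge--Amp\`ere equation on Wiener space. \emph{Probab. Theory Related Fields} 128, 347--385.

F\"ollmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Lecture Notes in Control and Inform. Sci. 69, 156--163. Springer.

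Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM Probab. Stat.} 5, 225--242.

Hansen, P. R. and Lunde, A. (2006). Realized variance and market microstructure noise. \emph{J. Bus. Econom. Statist.} 24, 127--161.

Jacod, J., Li, Y. and Zheng, X. (2019). Estimating the integrated volatility with tick observations. \emph{J. Econometrics} 208, 80--100.

Jacod, J. and Rei\ss, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. \emph{Ann. Statist.} 42, 1131--1144.

Jacod, J. and Todorov, V. (2009). Testing for common arrivals of jumps for discretely observed multidimensional processes. \emph{Ann. Statist.} 37, 1792--1838.

Jacod, J. and Todorov, V. (2014). Efficient estimation of integrated volatility in presence of infinite variation jumps. \emph{Ann. Statist.} 42, 1029--1069.

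Koike, Y. (2016). Quadratic covariation estimation of an irregularly observed semimartingale with jumps and noise. \emph{Bernoulli} 22, 1894--1936.

Kurisu, D. (2016). Power variations and testing for co-jumps: the small noise approach. arXiv:1605.02621.

Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. \emph{Scand. J. Stat.} 36, 270--296.

Sz.-Nagy, B. (1941). \"Uber Integralungleichungen zwischen einer Funktion und ihrer Ableitung. \emph{Acta Sci. Math. (Szeged)} 10, 64--74.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.

Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

Zhang, L., Mykland, P. A. and A\"it-Sahalia, Y. (2005). A tale of two time scales: determining integrated volatility with noisy high-frequency data. \emph{J. Amer. Statist. Assoc.} 100, 1394--1411.

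Zhu, B., Jiao, J. and Steinhardt, J. (2022). Generalized resilience and robust statistics. \emph{Ann. Statist.} 50, 2256--2283.

\endgroup
\end{document}
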